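# Lower Bounds for the Wasserstein Contraction of Coordinate Ascent Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprio, Corenflos and Power proved that coordinate ascent variational inference (CAVI) contracts in Wasserstein distance at a rate given by a matrix $R$ of interaction-to-curvature ratios, with curvature required only at the fixed point. We show that their parallel and sequential bounds are the exact minimax errors among all randomised algorithms that evaluate the optimality maps. This holds for any number of blocks, any fixed number of iterations, and any irreducible $R$ with symmetric support. The square-root acceleration available for Gaussian targets is therefore impossible under their hypotheses. We then impose the stronger hypothesis of bounded mixed second derivatives, and construct targets on products of projective spaces for which no algorithm is more than twice as fast as parallel CAVI. In both settings, once the spectral radius of $R$ reaches one, no algorithm can guarantee any progress.

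## 1 Introduction

Mean-field variational inference approximates a target $\pi\propto e^{-f}$ on $\mathcal X^1\times\dots\times\mathcal X^M$ by the product measure closest to it in relative entropy. When all factors but the $i$th are held at $\nu$, the best $i$th factor is given by the *optimality map*
$$\mu_\star^i[\nu](x^i)\propto\exp\big(-\mathbb E_\nu f(x^i,X^{-i})\big).$$
Parallel CAVI applies these $M$ maps simultaneously, and sequential CAVI applies them in turn.

Caprio, Corenflos and Power (2026), hereafter CCP, analyse both schemes under two hypotheses: a transportation-information inequality at the fixed point, and a Lipschitz-type bound on the maps, called Fisher-smoothness. The constants form a matrix $R$, and parallel CAVI converges at rate $\rho=\rho(R)$, its spectral radius.

Their sharpness example is Gaussian, where parallel CAVI is the Jacobi iteration. On that example, however, Chebyshev extrapolation of the same maps converges at rate $\rho/(1+\sqrt{1-\rho^2})$ (Varga, 2000). It needs order $(1-\rho)^{-1/2}$ iterations to halve the error, instead of $(1-\rho)^{-1}$. We ask whether a similar gain is possible on all targets covered by CCP.

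**Contributions.** Theorem 1 shows that there is no gain at all: the parallel and sequential bounds of CCP are minimax optimal, including the leading constant. The matrix $R$ need not be symmetric. The algorithm may be randomised, may make many exact queries at once, and may compute without limit.

Fisher-smoothness constrains the interaction only on average, and CCP often verify it through a pointwise bound on the mixed derivatives of $f$. Theorem 2 shows that, on general manifolds, this stronger assumption permits a speed-up by a factor of at most two.

The obstacle in both proofs is that the maps derive from a single potential. If one variable drives another, the second pushes back on the first, and this symmetry is what makes Gaussian acceleration possible. Our first construction confines the reaction to a region to which every update gives negligible mass. Our second sends it in an orthogonal direction.

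**Related works and comparisons.** Other upper bounds for CAVI are due to Bhattacharya, Pati and Yang (2025), Lavenant and Zanella (2024), Arnese and Lacker (2026) and Power (2026). Jiang, Chewi and Pooladian (2025) obtain accelerated mean-field algorithms under strong log-concavity. Park, Jang and Chen (2026) rule out acceleration for Gaussian variational inference with pointwise queries. In their setting exact expectations restore it, whereas our bounds allow exact expectations.

The closest result in spirit is that of Guille-Escuret et al. (2022), who show that gradient descent is exactly optimal when curvature and smoothness are anchored at the minimiser; see also Yue, Fang and Lin (2023). Those oracles return local information at a point, while an optimality map returns a function on a whole block. The lower bounds of Park and Ryu (2022) concern arbitrary contractions, which need not come from a potential.

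We use the chain principle of Nemirovski and Yudin (1983), and hide the chain in spiked random matrices, following the idea of Simchowitz, El Alaoui and Recht (2018). Our low-temperature estimate combines the Lyapunov method of Bakry et al. (2008) with a truncation in the style of Liu (2017). Chewi and Stromme (2024) study the low-temperature limit of the logarithmic Sobolev constant.

**Outline.** Section 2 states the lower bounds and develops their common framework. Section 3 constructs the two families of targets, and Section 4 lists what remains open. Two lemmas are proved in the appendices.

## 2 Oracle complexity of mean-field inference

**Preliminaries.** Write $\mathbb W_p$ for the Wasserstein distance, $\mathcal I(\nu\|\gamma)=\int|\nabla\log(d\nu/d\gamma)|^2d\nu$ for the relative Fisher information, and $\preceq$ for the entrywise order. A measure $\gamma$ satisfies a transportation-information inequality with constant $\lambda$ if $\lambda\mathbb W_p(\nu,\gamma)\le\mathcal I(\nu\|\gamma)^{1/2}$ for all $\nu$. The case $p=2$ implies the cases $p<2$. It also tensorises: a product inherits the smallest constant of its factors (Guillin et al., 2009; CCP, Lemma 6).

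Throughout, $M\ge2$ and $R$ is an irreducible non-negative matrix with zero diagonal, such that $R_{ij}=0$ exactly when $R_{ji}=0$.

**Definition (The class $\mathcal C_p(R)$).** A target belongs to $\mathcal C_p(R)$ if its optimality maps have a fixed point $\mu_\star$ with the following properties, for some $\lambda>0$. Each $\mu_\star^i$ satisfies the transportation-information inequality with constant $\lambda$, and
$$\mathcal I(\mu_\star^i[\nu]\,\|\,\mu_\star^i)^{1/2}\le\lambda\sum_jR_{ij}\,\mathbb W_p(\nu^j,\mu_\star^j)\tag{1}$$
for all product measures $\nu$ with finite $p$th moments. Terms of $f$ not involving $x^i$ are dropped when defining $\mu_\star^i[\nu]$.

These are the global hypotheses of CCP, with rate matrix $R$. Set $W(\nu)=(\mathbb W_p(\nu^i,\mu_\star^i))_{i\le M}$, and let $R_L,R_U$ be the triangular parts of $R$. For $\rho(R)<1$, Theorems 3 and 5 of CCP give $W(\mu_{k+1})\preceq B\,W(\mu_k)$, where
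$$B=R\quad\text{(parallel)},\qquad B=(I-R_L)^{-1}R_U\quad\text{(sequential)}.$$
In both cases $r=\rho(B)$ lies in $(0,1)$ and has a positive eigenvector $w$. For the sequential case, choose $r$ with $\rho(R_L+R_U/r)=1$ and apply the Perron–Frobenius Theorem. Hence CAVI achieves
$$W(\mu_0)\preceq w\quad\Longrightarrow\quad W(\mu_k)\preceq r^kw.\tag{2}$$

**Definition (Algorithms).** A *query to block $i$* submits a product measure $\nu$ with finite second moments, possibly a point mass. It receives the entire function $x^i\mapsto\mathbb E_\nu f(x^i,X^{-i})$. In one iteration, a *parallel* algorithm submits up to $n$ queries to every block at once. A *sequential* algorithm visits blocks $1,\dots,M$ in order and submits up to $n$ queries at each visit. The queries and the final output $\hat\mu$ may depend arbitrarily on earlier answers and on private randomness.

A query thus provides the exact CAVI update and the value of the variational objective.

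### 2.1 Statement of the lower bounds

**Theorem 1 (Fisher-smooth targets).** *Let $\rho(R)<1$ and $p\in(1,2]$. Choose either schedule, with its pair $(r,w)$. For all $k,n\ge1$ and $\varepsilon\in(0,1)$, there are a dimension $d$, a product measure $\mu_0$, and a random smooth target on $(\mathbb R^d)^M$ with the following properties.*

- *The target always belongs to $\mathcal C_p(R)$ and satisfies $W(\mu_0)\preceq w$.*
- *After $k$ iterations, every algorithm with that schedule has, with probability at least $1-\varepsilon$,*
$$W(\hat\mu)\succeq(1-\varepsilon)\,r^kw.$$

Together with (2), this identifies the minimax error as $r^kw$, in every block simultaneously.

**Theorem 2 (Bounded mixed derivatives).** *Let $R$ be symmetric, with $\rho=\rho(R)<1$ and Perron vector $w$. Define $q\in(0,1)$ by*
$$q^{-1}-q=2(\rho^{-1}-\rho).$$
*For all $k,n\ge1$ and $\varepsilon\in(0,1)$, there is a random smooth target, whose blocks are products of real projective spaces, with the following properties.*

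- *The target always belongs to $\mathcal C_p(R)$ for every $p\in[1,2]$. With the same $\lambda$, it satisfies $\|\nabla_i\nabla_jf\|_{\rm op}\le\lambda R_{ij}$ everywhere, for $i\ne j$.*
- *Block $i$ has diameter at most $w_i$.*
- *After $k$ iterations, every parallel algorithm has $W(\hat\mu)\succeq(1-\varepsilon)q^kw$ with probability at least $1-\varepsilon$.*

Since $\rho^{-2}-\rho^2>2(\rho^{-1}-\rho)$, we have $q>\rho^2$. Thus $2k$ iterations of parallel CAVI match the best possible guarantee for $k$ iterations.

**Corollary 3.** *Let $\rho(R)\ge1$, and let $w$ be the Perron vector of $R$. Then the parallel case of Theorem 1, and Theorem 2 for symmetric $R$, hold with lower bound $(1-\varepsilon)w$ for every $k$.*

*Proof.* The classes increase with $R$. Apply the theorems to $sR$, with $s\rho(R)<1$ close to one. ∎

**Remark 1 (Scale).** The dimension and $\lambda$ depend on $k,n,\varepsilon$. In particular, the initial error is large compared with the width of the fixed point. We make no claim about the asymptotic rate on a single target.

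### 2.2 Hidden networks

Both constructions use *sites* $v=(i,t)$, with block $i$ and level $0\le t\le J+1$. For $t\ge1$, the site $(i,t)$ has one parent in each block $j$ with $R_{ij}>0$. This parent is $(j,t-1)$, except that it is $(j,t)$ when the schedule is sequential and $j<i$. We write $v'\to v$ when $v'$ is a parent of $v$.

A construction specifies:

- a manifold $\mathcal Z$ with marked points $u_1,\dots,u_N$;
- a function $\Phi$ on $\mathcal Z$, and feature maps $\alpha,\beta:\mathcal Z\to\mathbb R^N$;
- amplitudes $a_v>0$, couplings $c_{v'v}>0$, and a slack factor $\kappa>1$.

Draw independent uniform labels $l_v\in\{1,\dots,N\}$. For each edge, set
$$Y_{v'v}=e_{l_{v'}}e_{l_v}^\top+\sigma G_{v'v},$$
where the matrices $G_{v'v}$ have independent $\mathcal N(0,1/N)$ entries.

Sites at levels $0$ and $J+1$ are clamped at $z_v=u_{l_v}$. Every other site is *free* and carries a variable $z_v\in\mathcal Z$. Block $i$ is the product of its free sites, with the metric of site $v$ multiplied by $a_v$. The potential is
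$$f=\frac\kappa T\Big(\sum_{v\text{ free}}a_v^2\Phi(z_v)-\sum_{v'\to v}c_{v'v}\,\alpha(z_{v'})^\top Y_{v'v}\,\beta(z_v)\Big).\tag{3}$$
We will have $\lambda=1/T$.

The last three parameters are chosen in this order: $\sigma$ small, $N$ large, $T$ small. Constants $C$ depend on none of these three, and constants $C_N$ do not depend on $T$. In both constructions, $\alpha$ and $\beta$ have Euclidean norm and Lipschitz constant at most $C$.

**Lemma 4.** *Let $N$ be large enough, independently of $T$ and of the algorithm. If $v$ has level $k<t\le J-Mk$, then any vector $y\in\mathbb R^N$ computed by the algorithm after $k$ iterations satisfies $|y_{l_v}|\le\sigma|y|$ with probability at least $1-\sigma$.*

The proof is in Appendix A. The event that all $\|G_{v'v}\|_{\rm op}\le3$ has probability tending to one as $N\to\infty$. Our random target is (3) conditioned on this event, which we assume from now on. The failure probability in Lemma 4 is then at most $2\sigma$.

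Each update is a product, over the free sites of a block, of laws proportional to $e^{-U_v/\tau_v}$. Here $\tau_v=T/(\kappa a_v^2)$ and
$$U_v=\Phi-m_v\beta_{l_v}-b_v\alpha_{l_v}-\Gamma_v,\tag{4}$$
$$m_v=\sum_{v'\to v}\frac{c_{v'v}}{a_v^2}\,\mathbb E_\nu\alpha_{l_{v'}}(Z_{v'}),\qquad b_v=\sum_{v\to v''}\frac{c_{vv''}}{a_v^2}\,\mathbb E_\nu\beta_{l_{v''}}(Z_{v''}).$$
The function $\Gamma_v$ collects the noise terms, so $|\Gamma_v|+|\nabla\Gamma_v|\le C\sigma$. For $v$ in block $i$, replacing $\nu$ by $\nu'$ changes $\nabla\Gamma_v$ uniformly by at most $C\sigma\sum_jR_{ij}\mathbb W_1(\nu^j,\nu'^j)$.

Let $U_v^\circ$ be (4) without $\Gamma_v$, evaluated when every site $v'$ sits at $u_{l_{v'}}$.

### 2.3 Curvature at the fixed point

Here $\mathcal Z$ is Euclidean or a product of projective spaces, and $\mathsf d$ denotes the distance to a point $u$.

**Definition (Confinement).** A smooth $U$, with $e^{-U/\tau}$ integrable, is *$\omega$-confining at $u$, at temperature $\tau$*, with constants $c_0,C_0>0$, if:

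1. $|\nabla U|\le C_0$ on $\{\mathsf d\le1/4\}$, and $\langle\nabla U,\nabla\mathsf d\rangle\ge c_0$ on $\{\tau\le\mathsf d\le1/4\}$;
2. some Lipschitz vector field $X$ satisfies, almost everywhere,
$$2\langle X,\nabla U\rangle-|X|^2-2\tau\operatorname{div}X\ge\omega^2\mathsf d^2-C_0\tau.$$

**Lemma 5.** *Fix $\mathcal Z$, $c_0$, $C_0$ and $0<\omega'<\omega$. For all small $\tau$, if $U$ is $\omega$-confining, then $\gamma\propto e^{-U/\tau}$ satisfies the transportation-information inequality with $p=2$ and constant $\omega'/\tau$. Moreover, $\int\mathsf d^2d\gamma\le C_0\tau/\omega^2$.*

The proof is in Appendix B.

**Proposition 6.** *Let $\omega>1/\kappa$. Suppose that, for each free $v$ and each smooth bounded $\Gamma$ with $|\nabla\Gamma|\le C\sigma$, the function $U_v^\circ+\Gamma$ is $\omega$-confining at $u_{l_v}$, at temperature $\tau_v$, with constants independent of $T$ and $\Gamma$. Then, for small $T$, there is a fixed point whose factors satisfy the transportation-information inequality with $p=2$ and constant $1/T$. Its marginal at $v$ is within $C_N\sqrt T$ of $\delta_{u_{l_v}}$ in $\mathbb W_2$.*

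*Proof.* The updates depend continuously on the mean vectors $\mathbb E\alpha(Z_v)$ and $\mathbb E\beta(Z_v)$. Consider the compact convex set of arrays of such vectors, with norms at most $C$, whose $l_v$th coordinates are within $\sigma$ of their values at $u_{l_v}$. On this set, (4) has the form $U_v^\circ+\Gamma$ with $|\nabla\Gamma|\le C\sigma$. By the moment bound in Lemma 5, the updated array lies in the same set for small $T$. Brouwer's Theorem gives a fixed point.

Apply Lemma 5 with $\omega'=1/\kappa$. After the metric is multiplied by $a_v$, the constant at site $v$ is $\omega'/(\tau_va_v^2)=1/T$. Tensorisation completes the proof. ∎

## 3 Construction of the hard targets

### 3.1 Euclidean targets: proof of Theorem 1

**Amplitudes.** Set
$$a_{i,t}=\kappa^{-2(tM+i)}\sqrt{1-r^2}\;r^{t-1}w_i.$$
Then $\sum_{t=1}^Ja_{i,t}^2<w_i^2$. Choose $J$ large, and then $\kappa$ close to one, so that
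$$\sum_{k<t\le J-Mk}a_{i,t}^2\ge(1-\varepsilon/2)^2r^{2k}w_i^2\quad\text{for all }i.\tag{5}$$
For $v=(i,t)$, put $S_v=\sum_{v'\to v}R_{ij}a_{v'}$, where $j$ is the block of $v'$. Each parent has a smaller value of $tM+i$, so $Bw=rw$ gives $S_v\ge\kappa^2a_v$. Set $c_{v'v}=a_v^2R_{ij}a_{v'}/S_v$. Then
$$\sum_{v'\to v}c_{v'v}=a_v^2,\qquad c_{v'v}/a_v\le\kappa^{-2}R_{ij}a_{v'}.\tag{6}$$

**Features.** Take $\mathcal Z=\mathbb R^N$ and $u_l=e_l$. Fix $\eta\in(0,1/100)$ with $(1-12\eta)\kappa>1$. Choose smooth functions on $[0,\infty)$ as follows.

- $\phi$ is non-decreasing, equals $s^2/2$ outside $(\eta/2,3\eta)$, is constant on $[\eta,2\eta]$, and has $\phi'\le10\eta$ on $[0,3\eta]$.
- $\chi$ is non-increasing, equals $1$ on $[0,1-2\eta]$, and vanishes on $[1-\eta,\infty)$.
- $\psi$ is constant near $0$ and vanishes on $[1/2,\infty)$. It has $-\eta\le\psi'\le0$, with $\psi'=-\eta$ on $[T^2,1/4]$.
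- $\varpi(s)=s$ for $s\le1/\eta$, with $0\le\varpi'\le1$ and $\varpi\le2/\eta$.

With $P(z)=\varpi(|z|)z/|z|$, define
$$\Phi(z)=\phi(|z|),\qquad\alpha_l(z)=\chi(|z-e_l|),\qquad\beta_l(z)=P_l(z)+\psi(|z-e_l|)+K\alpha_l(z).$$
Since $\beta_l\ge-2/\eta$, we always have $b_v\ge-b_0$, for a constant $b_0>0$ independent of $K$. Put $\delta=\eta^2/8$ and $K=2+8b_0/\delta$. By (6), we also always have $m_v\in[0,1]$.

If $|z-e_l|<1-\eta$, then $z_l>\eta$ and $|z|<2$. At any $z$, this holds for at most $4/\eta^2$ indices $l$. Hence $\alpha$ and $\beta$ have the required norm and Lipschitz bounds.

**Step 1: curvature.** Fix a free site and write $u=e_{l_v}$ and $\mathsf d=|z-u|$. In $U_v^\circ$ we have $m_v=1$ and $b_v\ge0$, so
$$U_v^\circ=\Phi-\langle u,P\rangle-\psi(\mathsf d)-(K+b_v)\chi(\mathsf d).$$
The gradient of $\Phi-\langle u,P\rangle$ differs from $z-u$ by at most $10\eta$ on $\{|z|\le3\eta\}$, by at most $1$ on $\{|z|\ge1/\eta\}$, and not at all elsewhere. The difference is therefore at most $11\eta\mathsf d$.

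The last two terms of $U_v^\circ$ are non-decreasing in $\mathsf d$. For $\mathsf d\ge T^2$, it follows that
$$\langle\nabla U_v^\circ,\nabla\mathsf d\rangle\ge(1-11\eta)\mathsf d+\eta\mathbf 1\{\mathsf d\le1/4\}\ge(1-12\eta)\mathsf d+\eta/4.$$
A perturbation with gradient at most $C\sigma\le\eta/8$ leaves a margin of $\eta/8$. Confinement thus holds with $\omega=1-12\eta$ and $X=\omega(z-u)$. Proposition 6 provides $\mu_\star$.

**Step 2: every update avoids the slope of $\chi$.** Fix any $\nu$ and any free site, and drop the indices $v$ and $l_v$. Put $V=\Phi-m\beta-b\alpha$ and $b'=b+Km$. We claim that
$$V(z)-\inf V\ge\tfrac\delta4\,(1-\alpha(z))\qquad\text{whenever }0<\alpha(z)<1.\tag{7}$$
Such a point has $\eta<|z|<2$ and $\psi(|z-u|)=0$. Therefore $\phi(|z|)\ge\delta$ and
$$V(z)\ge\phi(|z|)-m|z|-b'\alpha(z).$$

Suppose first that $b'\le\delta/4$. Then $m\le\delta/8$ by the choice of $K$, so $V(z)\ge\delta/2$. Since $V(0)=0$, this proves (7).

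Suppose instead that $b'>\delta/4$. Let $s$ be the point of $[2\eta,1]$ nearest to $|z|$, so that $\alpha(su)=1$. The function $s'\mapsto\phi(s')-ms'$ is non-increasing on $[\eta,2\eta]$ and non-decreasing on $[1,\infty)$. Hence
$$V(su)\le\phi(s)-ms-b'\le\phi(|z|)-m|z|-b',$$
which again proves (7).

As $1-\chi$ is non-negative with bounded second derivative, $\chi'^2\le C(1-\chi)$. Also $\nabla\alpha=0$ wherever $\alpha\in\{0,1\}$. With $U=V-\Gamma$, we conclude that everywhere
$$|\nabla\alpha|^2\le C(U-\inf U+\sigma).$$
The function $U-|z|^2/2$ and its gradient are bounded uniformly in $\nu$. By Laplace's estimate, the mean of $U-\inf U$ under the law proportional to $e^{-U/\tau}$ tends to zero with $T$, uniformly in $\nu$. For small $T$, the $L^2$ norms under every update therefore satisfy
$$\|\nabla\alpha\|_2\le C\sqrt\sigma,\qquad\|\nabla\beta\|_2\le1+\eta+C\sqrt\sigma.\tag{8}$$

**Step 3: Fisher-smoothness.** Let $\Delta$ denote the value of a quantity at $\nu$ minus its value at $\mu_\star$. Put $D_i=\sum_jR_{ij}\mathbb W_p(\nu^j,\mu_\star^j)$. At a site $v$ of block $i$, the difference of scores has norm
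$$\frac{\kappa a_v}T\,\big|\Delta m_v\nabla\beta_{l_v}+\Delta b_v\nabla\alpha_{l_v}+\nabla\Delta\Gamma_v\big|.$$
The features are Lipschitz and $R$ has symmetric support, so $|\Delta b_v|\le CD_i$. By (8),
$$T\,\mathcal I(\mu_\star^i[\nu]\|\mu_\star^i)^{1/2}\le\kappa(1+\eta+C\sqrt\sigma)\Big(\sum_va_v^2|\Delta m_v|^2\Big)^{1/2}+C\sqrt\sigma\,D_i,\tag{9}$$
where the sum is over the free sites of block $i$.

Let $(Z,Z')$ be an optimal coupling of $\nu^j$ and $\mu_\star^j$. Let $E$ be the event that $|Z'_v-e_{l_v}|>\eta$ at some site of block $j$. Then $\mathbb P(E)\le C_NT$. Outside $E$, the value of $\alpha_{l_v}$ can differ between $Z_v$ and $Z'_v$ only if $|Z_v-Z'_v|\ge1-3\eta$. Thus
$$|\alpha_{l_v}(Z_v)-\alpha_{l_v}(Z'_v)|\le\Big(\frac1{1-3\eta}+C\mathbf 1_E\Big)|Z_v-Z'_v|.$$
Since $p>1$, the inequalities of Jensen and Hölder give, for small $T$,
$$\Big(\sum_{v\text{ in block }j}a_v^2\,|\Delta\mathbb E\alpha_{l_v}(Z_v)|^2\Big)^{1/2}\le(1+4\eta)\,\mathbb W_p(\nu^j,\mu_\star^j).$$

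Distinct sites of block $i$ have distinct parents in block $j$. By (6) and Minkowski's inequality, the square root in (9) is therefore at most $\kappa^{-2}(1+4\eta)D_i$. Since $(1+\eta)(1+4\eta)<\kappa$, the right side of (9) is at most $D_i$ for small $\sigma$. This is (1).

**Step 4: the error.** In the coordinates $x_v=a_vz_v$, each block is the standard Euclidean space $\mathbb R^{JN}$. Take $\mu_0^i=\mathcal N(0,TI)$. Then $W(\mu_0)\preceq w$ for small $T$.

Apply Lemma 4 to the mean $y$ of $Z_v$ under $\hat\mu$. Outside an event of probability $2MJ\sigma$, we have $|y-e_{l_v}|^2\ge1-\sigma^2$ at every site counted in (5). The Wasserstein distance dominates the distance between means, so
$$\mathbb W_p(\hat\mu^i,\mu_\star^i)\ge\sqrt{1-\sigma^2}\,(1-\varepsilon/2)\,r^kw_i-C_N\sqrt T.$$
Taking $\sigma$ and then $T$ small proves the theorem. ∎

### 3.2 Projective targets: proof of Theorem 2

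**Amplitudes.** Use the parallel network. Put $\varrho=\rho/\kappa^2$, and define $\tilde q\in(0,1)$ by $\tilde q^{-1}-\tilde q=2(\varrho^{-1}-\varrho)$. Set
$$a_{i,t}=\sqrt{(1-\tilde q^2)/2}\;\tilde q^{\,t-1}w_i,\qquad c_{v'v}=\kappa^{-2}R_{ij}a_{v'}a_v.$$
Choose $\kappa$ close to one and $J$ large, so that
$$2\sum_{k<t\le J-Mk}a_{i,t}^2\ge(1-\varepsilon/2)^2q^{2k}w_i^2.\tag{10}$$
We have $\varrho^2(\tilde q^{-1}+\tilde q)^2=3+(2\varrho^2-1)^2$. Hence there is an angle $\vartheta\in(0,\pi/2)$ with
$$\varrho(\tilde q^{-1}+\tilde q)\sin2\vartheta=\sqrt3,\qquad\varrho(\tilde q^{-1}+\tilde q)\cos2\vartheta=2\varrho^2-1.\tag{11}$$

**Features.** Give $\mathbb{RP}^{N-1}$ the distance $\frac2\pi\arccos|\langle z,z'\rangle|$, so that it has diameter one. Let $\mathcal Z$ be the product of two copies, with $u_l=([e_l],[e_l])$ and $\Phi=0$. Block $i$ then has diameter at most $w_i$.

For a label $l$, let $\theta_1,\theta_2\in[0,1]$ be the distances of the two components from $[e_l]$. Choose smooth functions $h$ and $\Psi$ as follows.

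- $h$ is constant near $0$ and vanishes near $1$. It has $-1\le h'\le0$, with $h'=-1$ on $[T^2,1-T^2]$.
- $\Psi(0)=0$ and $|\Psi'|\le1$, with $\Psi'=1$ on $(-\infty,3/10]$ and $\Psi'=-1$ on $[1/3,\infty)$.

Write $y_\iota=h(\theta_\iota)$ for $\iota=1,2$, and define
$$\begin{pmatrix}\alpha_l\\\beta_l\end{pmatrix}=\frac1{\sqrt2}\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\\sin\vartheta&\cos\vartheta\end{pmatrix}\begin{pmatrix}y_1+y_2\\\Psi(y_2-y_1)\end{pmatrix}.$$
The pair $(\alpha_l,\beta_l)$ is a smooth $1$-Lipschitz map into $\mathbb R^2$.

Represent a component by a unit vector $z$. Then $h(\theta)\le1-\theta\le|z_l|$. Moreover, $|d\theta|\le|dz_l|$ when $0<z_l^2\le1/2$, and at most one index has $z_l^2>1/2$. This gives the required bounds on the vectors $\alpha$ and $\beta$.

**Step 1: mixed derivatives.** Take tangent vectors to blocks $i\ne j$. Let $A_v$ and $B_v$ be $a_v$ times the corresponding derivatives of $\alpha_{l_v}$ and $\beta_{l_v}$, with value zero at clamped sites. Without the noise, the mixed derivative of $f$ is
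$$-\frac{R_{ij}}{\kappa T}\sum_t\big(A_{j,t-1}B_{i,t}+A_{i,t}B_{j,t+1}\big).$$
In each block, $\sum_t(A_v^2+B_v^2)$ is at most the squared norm of the tangent vector. By the Cauchy–Schwarz inequality, and after adding the noise,
$$\|\nabla_i\nabla_jf\|_{\rm op}\le(\kappa^{-1}+C\sigma)R_{ij}/T\le R_{ij}/T.$$
Coupling the blocks one at a time now gives (1) for $p=1$ (CCP, Lemma 7), and hence for all $p\ge1$.

**Step 2: curvature.** At $u_l$, we have $(\alpha_l,\beta_l)=\sqrt2\,h(0)(\cos\vartheta,\sin\vartheta)$, where $h(0)=1-O(T^2)$. Since $R$ is symmetric and $Rw=\rho w$, the coefficients of $U_v^\circ$ are
$$m_v=\varrho\,\tilde q^{-1}\alpha_l(u_l),\qquad b_v=\varrho\,\tilde q\,\beta_l(u_l).$$
By (11),
$$U_v^\circ=-h(0)\Big(\tfrac{\sqrt3}2(y_1+y_2)+\tfrac12\Psi(y_2-y_1)\Big).$$
Define the slopes
$$s_1=\tfrac12\big(\sqrt3-\Psi'(\theta_1-\theta_2)\big),\qquad s_2=\tfrac12\big(\sqrt3+\Psi'(\theta_1-\theta_2)\big).$$
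Both exceed $0.36$. For $U=U_v^\circ+\Gamma$, we have $\langle\nabla U,\nabla\theta_\iota\rangle=s_\iota+O(\sigma)$ when $\theta_\iota\in[T^2,1-T^2]$. For other values of $\theta_\iota$, this derivative is at least $-C\sigma$. Since $\mathsf d^2=\theta_1^2+\theta_2^2$, the first confinement condition holds with $c_0=1/5$.

For the second condition, we claim that
$$\sum_{\iota=1,2}\min(50\theta_\iota,1)\,s_\iota^2\ge\theta_1^2+\theta_2^2.\tag{12}$$
Suppose first that both distances are at least $1/50$. The left side is then $\frac32+\frac12\Psi'^2$. It equals $2$ unless $\theta_1-\theta_2>3/10$, and in that case the right side is at most $1.49$.

In the remaining cases we compare term by term. An index with $\theta_\iota<1/50$ has $50\theta_\iota s_\iota^2\ge\theta_\iota^2$. If $\theta_1<1/50$, then $s_2>1\ge\theta_2$. If $\theta_2<1/50$, then either $\theta_1-\theta_2\ge1/3$ and $s_1>1$, or $\theta_1<0.36<s_1$. This proves (12).

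Now take the Lipschitz vector field
$$X=\sum_{\iota=1,2}\zeta(\theta_\iota)\,s_\iota\nabla\theta_\iota,\qquad\zeta(\theta)=\min\{50\theta,\ 1,\ (1-\theta)/T^2\}.$$
The Laplacian of $\theta_\iota$ is at most $N/\theta_\iota$, so $\operatorname{div}X\le C_N$. Where both $\theta_\iota\le1-T^2$, inequality (12) gives
$$2\langle X,\nabla U\rangle-|X|^2\ge(1-C\sigma)\mathsf d^2-CT^2.$$
Where some $\theta_\iota>1-T^2$, we have $\operatorname{div}X\le C_N-0.36/T^2$. There $-2\tau_v\operatorname{div}X$ tends to infinity as $T\to0$, while the other terms stay bounded.

Confinement therefore holds with $\omega^2=1-C\sigma>\kappa^{-2}$, and Proposition 6 applies.

**Step 3: the error.** For each component $Z$ of each site counted in (10), apply Lemma 4 to the vector $(\mathbb E_{\hat\mu}|Z_l|)_{l\le N}$, whose norm is at most one. Outside an event of probability $4MJ\sigma$, every such component has mean distance at least $1-\sigma$ from $[e_{l_v}]$. Jensen's inequality and (10) give
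$$\mathbb W_1(\hat\mu^i,\mu_\star^i)\ge(1-\sigma)(1-\varepsilon/2)\,q^kw_i-C_N\sqrt T.$$
Taking $\sigma$ and then $T$ small proves the theorem. ∎

## 4 Discussion

Under the hypotheses of CCP, a better worst-case guarantee cannot come from a better analysis or from extrapolating the updates. It requires a further assumption on the target, or access to it beyond the optimality maps.

Three questions are not settled here. First, with bounded mixed derivatives we locate the optimal rate only between $q$ and $\rho$, and our example is not Euclidean. Second, our fixed points are far from Gaussian, and we do not know the exact rate when they satisfy a logarithmic Sobolev inequality with the same constant. Third, we have not determined the minimax rate for the random-scan schedule.

## A Proof of Lemma 4

**Reduction to matrix-vector products.** Call each simultaneous batch of queries a *round*. There are at most $Mk$ rounds. Let $O_0$ be the set of clamped sites. Obtain $O_s$ from $O_{s-1}$ by adding the sites that belong to a block queried in round $s$ and are adjacent to $O_{s-1}$. We give the algorithm the labels of $O_s$ after round $s$, and call all other sites *closed*.

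By induction, the opening that starts from level $0$ reaches level at most $t$ in iteration $t$, under either schedule. The opening that starts from level $J+1$ descends at most one level per round. Sites with $k<t\le J-Mk$ therefore stay closed.

By (3), a query to block $i$ can be answered with one matrix-vector product per edge. Each product applies the matrix of the edge, or its transpose, to the mean feature vector at one end, which we call the *input*. If the edge has a free end in block $i$, the input is the other end. Otherwise only a scalar is needed, and we take a closed end as input whenever there is one.

With this convention, an open input in round $s$ implies that both ends of the edge lie in $O_s$. We give the algorithm all these products. Their total number is at most some $Q$ independent of $N$.

**A reference law.** The products up to round $s$ reveal the orthogonal projection of the array $(Y_{v'v})$ onto a subspace $E_s$. This subspace is a direct sum over edges and is determined before the answers of round $s$. Given the labels and the past, the projection onto $E_s\ominus E_{s-1}$ is Gaussian with covariance $(\sigma^2/N)I$. Its centre is the projection of the spikes $e_{l_{v'}}e_{l_v}^\top$.

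Let $\mathbb P$ be the joint law of the labels and the history. Define $\mathbb P_0$ in the same way, except that in round $s$ the centre is set to zero on every edge with an end outside $O_s$.

Under $\mathbb P_0$, the labels of closed sites are uniform and independent of the history. So if a subspace $A$ of dimension at most $Q$ is determined while $v$ is closed, its projection $\Pi_A$ satisfies
$$\mathbb E_0|\Pi_Ae_{l_v}|^2\le Q/N.\tag{13}$$

Consider an edge with an end outside $O_s$. All its inputs so far were closed when chosen. Let $A$ and $A'$ be the spans of the input vectors at its two ends $v$ and $v'$. The centre removed on this edge has squared norm at most $|\Pi_Ae_{l_v}|^2+|\Pi_{A'}e_{l_{v'}}|^2$. By (13), the total removed centre, measured in noise standard deviations, has second moment under $\mathbb P_0$ bounded independently of $N$.

**Comparison of the laws.** We claim that for every $\delta>0$ there is $L$, independent of $N$ and of the algorithm, such that
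$$\mathbb P(F)\le\delta+L\,\mathbb P_0(F)\quad\text{for all events }F.\tag{14}$$
We argue by induction on the rounds. Suppose that (14) holds for the labels and the history before round $s$.

Markov's inequality under $\mathbb P_0$, transferred by (14), shows that the removed centre in round $s$ is at most some constant $b$, outside an event of $\mathbb P$-probability $\delta/3$. Two standard Gaussians whose centres differ by at most $b$ satisfy (14), with error $\delta/3$ and some constant $L'$.

Let $g\in[0,1]$ be the conditional probability of $F$ under the reference kernel of round $s$. We obtain $\mathbb P(F)\le2\delta/3+L'\,\mathbb Eg$. Apply the induction hypothesis, with error $\delta/(3L')$, to the level sets of $g$. This completes the induction.

Finally, (13) gives $\mathbb P_0(|y_{l_v}|>\sigma|y|)\le1/(N\sigma^2)$ for a site $v$ that is still closed. Use (14) with $\delta=\sigma/2$ and take $N$ large. ∎

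## B Proof of Lemma 5

Here constants $C$ may depend on $\mathcal Z,c_0,C_0,\omega,\omega'$, but not on $\tau$. Write $\mathcal E(g)=\int|\nabla g|^2d\gamma$. For a Lipschitz field $X$ and compactly supported $g$, expand $\int|2\tau\nabla g-gX|^2d\gamma\ge0$ and integrate by parts. This gives
$$\int g^2\big(2\langle X,\nabla U\rangle-|X|^2-2\tau\operatorname{div}X\big)\,d\gamma\le4\tau^2\mathcal E(g).\tag{15}$$
The second confinement condition then yields
$$\omega^2\int\mathsf d^2g^2d\gamma\le4\tau^2\mathcal E(g)+C_0\tau\int g^2d\gamma.\tag{16}$$
By approximation and Fatou's Lemma, (16) holds for all $g\in H^1(\gamma)$. Taking $g=1$ gives the moment bound.

**A Poincaré inequality.** Let $L\ge1$. Apply (15) to $X=c_0\zeta(\mathsf d)\nabla\mathsf d$, where $\zeta$ is piecewise linear, equals $1$ on $[2L\tau,1/8]$, and vanishes outside $[L\tau,1/4]$. The Laplacian of $\mathsf d$ is at most $\dim\mathcal Z/\mathsf d$. For a large fixed $L$, the bracket in (15) is therefore at least $c_0^2/2$ where $\zeta=1$, and at least $-C$ elsewhere. Thus
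$$\int g^2d\gamma\le C\tau^2\mathcal E(g)+C\int_{\mathsf d\le2L\tau}g^2d\gamma+C\int_{\mathsf d\ge1/8}g^2d\gamma.$$
By (16), the last term is at most $C\tau^2\mathcal E(g)+C\tau\int g^2d\gamma$, and its second part is absorbed on the left for small $\tau$.

On the ball $\{\mathsf d\le2L\tau\}$, the oscillation of $U/\tau$ is bounded, so the restriction of $\gamma$ has Poincaré constant at most $C\tau^2$. Subtracting from $g$ its mean on this ball, we obtain
$$\operatorname{Var}_\gamma(g)\le C\tau^2\mathcal E(g).\tag{17}$$

**Transport.** Let $\nu=g^2\gamma$ with $g\ge0$ and $\mathcal I=\mathcal I(\nu\|\gamma)=4\mathcal E(g)<\infty$. Since $0\le\int g\,d\gamma\le1$,
$$D:=\int(g-1)^2d\gamma\le2\operatorname{Var}_\gamma(g)\le C\tau^2\mathcal I.$$
Fix $\delta\in(0,1)$ with $(1+\delta)\omega'<\omega$, and put $H=1+1/\delta$. Split $g^2=h_1+h_2$, with $h_1=\min(g^2,H)$. Then $h_2\le(1+\delta)(g-1)^2$, so $s:=\int h_2d\gamma\le2D$. Also $s<1$.

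Couple $h_2\gamma$ with $s\gamma$ independently. By the triangle inequality through $u$, and by (16) applied to $g-1$, the quadratic cost is at most
$$(1+\delta)^2\int\mathsf d^2(g-1)^2d\gamma+Hs\int\mathsf d^2d\gamma\le\Big(\frac{(1+\delta)^2}{\omega^2}+C\tau\Big)\tau^2\mathcal I.$$

For the remainder, we use Theorem 1 of Peyre (2018). It states that positive measures of equal mass on a connected Riemannian manifold satisfy $\mathbb W_2(\mu,\mu')\le2\|\mu-\mu'\|_{\dot H^{-1}(\mu)}$. Together with (17), it gives
$$\mathbb W_2^2\big((1-s)\gamma,\,h_1\gamma\big)\le C\tau^2\,\frac{\operatorname{Var}_\gamma(h_1)}{1-s}.$$
If $s\le1/2$, the fraction is at most $8HD$, because $g\mapsto\min(g^2,H)$ is $2\sqrt H$-Lipschitz. If $s>1/2$, it is at most $H\le4HD$, because $\operatorname{Var}_\gamma(h_1)\le H(1-s)$. This part of the cost is therefore at most $C\tau^4\mathcal I$.

Adding the two costs gives $\mathbb W_2^2(\nu,\gamma)\le\tau^2\mathcal I/\omega'^2$ for all small $\tau$. ∎
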